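# Clustering Log-Concave Random Processes by Their Laws: The Periodogram Peak as a Universal Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the clustering of finite-length observations of stationary processes according to their full laws, when neither the laws nor their number is known. For general ergodic processes this is impossible, even asymptotically. We solve the problem for all zero-mean ergodic processes with log-concave finite-dimensional distributions. These may be non-Gaussian and nonlinear, may have long memory or singular spectra, and may share the same spectrum. The key is a self-normalized concentration inequality: the time averages of two paths of the same process differ by at most their largest normalized Fourier coefficient, times a logarithm, simultaneously at all observation lengths. With high probability, thresholding at this level never splits a true cluster. It recovers the clusters and their number under a finite-length condition that is minimax optimal up to a squared logarithm, and it is almost surely correct from some length on. We also extend Maruyama's spectral criteria for ergodicity and mixing from Gaussian to log-concave processes.

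## I. Introduction

Suppose that $N$ time series of length $M$ are generated by $L$ unknown stationary processes, and that the series are to be grouped by the law that produced them. Tschannen and Bölcskei [1], [2] posed this problem for finite $M$, with no information on the laws or on $L$. They obtained guarantees for Gaussian processes with absolutely summable autocorrelation functions (ACFs), compared through their power spectral densities (PSDs). Their guarantee of correct clustering takes $L$ as an input.

The unknown $L$ is the main difficulty. When $L$ is given, ergodicity suffices for consistent clustering [3]–[5]. When it is not, no algorithm is consistent over all ergodic processes, even for $N=2$ [6]. Time averages converge at no particular rate, so a discrepancy between two series may be either real or transient. The guarantees for unknown $L$ in [3], [4], [7] therefore assume a known bound on the mixing coefficients. Recent work on related tests assumes smooth PSDs [8] or a weakly dependent causal representation [9].

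*Contributions:* We show that for log-concave processes the highest peak of the periodogram can replace the missing rate. This second-order statistic bounds the discrepancy between nonlinear time averages of any two paths with the same law. The bound requires no mixing, smoothness, or ergodicity, and no independence between the paths.

The resulting algorithm, peak-thresholded process clustering (PTPC), does not need $L$. We prove a finite-length guarantee (Theorem 1), strong consistency over all ergodic log-concave processes (Theorem 2), and converse results (Theorem 4). We also show that ergodicity and mixing of a log-concave process are determined by its spectrum (Theorem 3), which Maruyama [10] proved for Gaussian processes.

The proofs use the recently established Kannan–Lovász–Simonovits (KLS) inequality [11] and the slicing theorem [12]. A remark at the end shows that Klartag's earlier bound [13] can replace [11] at the cost of a square root of a logarithm.

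*Notation:* We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(f)=e^{\mathrm i2\pi f}$. For $f\in\mathbb T$, $|f|$ is the distance to $0$, and $f\pm a$ is the closed arc of radius $a$ around $f$. For a vector, $|\mathbf u|$ is the Euclidean norm, and for a matrix, $\|\mathbf A\|$ is the spectral norm. For a random variable, $\|V\|_p=(\mathbb E|V|^p)^{1/p}$. The letter $C$ denotes universal constants that may change from line to line. Constants with subscripts are universal and fixed.

## II. Formal problem statement and algorithm

A *model* is a real-valued, zero-mean, strictly stationary process $X[t]$, $t\in\mathbb Z$, whose finite-dimensional distributions are log-concave. This means that each of them has a log-concave density on some affine subspace. The class contains all zero-mean stationary Gaussian processes and is closed under linear filtering and independent sums. Additive log-concave noise, white or colored, can thus be regarded as part of the model.

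Let $X^{(1)},\dots,X^{(L)}$ be models with distinct laws. Let $X_1,\dots,X_N$, $N\ge2$, be processes that each have one of these laws, with every law occurring. Their joint distribution is arbitrary, so overlapping segments of one realization are allowed, as in [1]. We observe $x_i=(X_i[1],\dots,X_i[M])$ and seek the partition of the $x_i$ by law.

By discarding at most half of the samples, we take $M\ge4$ to be a power of two. Throughout, $M$ ranges over such numbers and $m:=M/4$.

We compare laws through a fixed list of *features*, in the spirit of the distributional distance of [3]. Feature $j\ge1$ consists of a filter

$$(\xi_j\star x)[t]=\sum_{s=0}^{j-1}\xi_{j,s}\,x[t+s],\qquad \sum_s|\xi_{j,s}|\le1,$$

followed by a 1-Lipschitz function $h_j:\mathbb R\to\mathbb R$. Its mean and its time average are

$$\theta_j(X):=\mathbb E\,h_j((\xi_j\star X)[0]),\qquad \hat\theta_{M,j}(x):=\frac1m\sum_{t=m+1}^{2m}h_j((\xi_j\star x)[t]).$$

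Let feature $2k+1$, $k\ge0$, be $|x[t]+x[t+k]|/2$. Let the even-numbered features run through all $|(\xi\star x)[t]-b|$ with rational $\xi$ and $b$, with repetitions and zero padding as needed. The function $b\mapsto\mathbb E|V-b|$ determines the law of $V$. By the Cramér–Wold theorem, $\theta(X)=(\theta_j(X))_{j\ge1}$ therefore determines the law of $X$.

For a sequence $\beta$ put $|\beta|_M:=\max_{j\le m}|\beta_j|/\log(ej)$, and define

$$d_M(X,X'):=|\theta(X)-\theta(X')|_M,\qquad \hat d_M(x,x'):=|\hat\theta_M(x)-\hat\theta_M(x')|_M .$$

The *peak* of an observation is

$$\eta_M(x):=\frac1M\sup_{f\in\mathbb T}\Big|\sum_{t=1}^Mx[t]e(-ft)\Big|,$$

so $M\eta_M^2$ is the maximum of the periodogram.

**The PTPC algorithm.** *The inputs are the observations and a confidence parameter $\delta\in(0,1/2]$.*

**Step 1:** *Compute*

$$\hat\eta:=\max_i\eta_M(x_i),\qquad \hat v:=\max_i\max_{n\le M}\frac1n\sum_{t=1}^n|x_i[t]|.$$

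**Step 2:** *With the universal constant $C_\star$ fixed in the Appendix, set*

$$\tau:=C_\star\,\hat\eta\,\log\frac{N\hat v}{\delta\hat\eta}.\tag{1}$$

**Step 3:** *Form the graph $G$ that joins $i$ and $i'$ whenever $\hat d_M(x_i,x_{i'})\le\tau$.*

**Step 4:** *Return the connected components of $G$ and their number $\hat L$.*

Steps 3 and 4 follow the thresholding scheme of [3], where the threshold comes from assumed mixing rates. The new element is the threshold (1). The cost is polynomial in $N$ and $M$. A zero-padded FFT gives the peak within a factor of two, which affects only the constants.

## III. Performance results

A model $X$ has an ACF $r[t]=\int e(ft)\,\mathrm d\mu(f)$. The spectral measure $\mu$ need not have a density. Define

$$\rho_M(X)^2:=\sup\{\mu(I): I\text{ a closed arc of length }1/M\}.$$

This quantity is nonincreasing in $M$, and it tends to zero if and only if $\mu$ has no atoms. Let $v^2>0$ be the largest of the powers $\mathbb E X^{(\ell)}[0]^2$. The algorithm knows neither $\rho_M$ nor $v$.

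**Definition 1** (No False Splits Property). *$G$ has no false splits if any two observations with the same law are joined by an edge.*

**Theorem 1.** *The following hold for arbitrary models, ergodic or not.*

*(a) With probability at least $1-\delta$, $G$ has no false splits at any observation length $M$. In particular, $\hat L\le L$ for all $M$.*

*(b) Fix $M$, and let $\max_\ell\rho_M(X^{(\ell)})\le\rho\le v$. Under the clustering condition*

$$\min_{k\ne\ell}d_M(X^{(k)},X^{(\ell)})>C\rho\,\log^2\frac{Nv}{\delta\rho},\tag{2}$$

*PTPC returns the true partition, and hence $\hat L=L$, with probability at least $1-2\delta$.*

Part (a) needs no separation between the models. One may watch the data grow and stop at any time, and every split reported is then genuine with confidence $1-\delta$. For $N=2$ this is a sequential two-sample test of level $\delta$ over the entire class. In part (b), the temporal dependence enters only through the single number $\rho$.

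**Theorem 2.** *Fix $N$ and $\delta$, and let the models be ergodic. Almost surely, PTPC returns the true partition for all sufficiently large $M$. The same holds with the explicit threshold $\tau=\sqrt{\hat\eta}$.*

The link between ergodicity and the decay of $\rho_M$ is part (b) of the next result. Mixing is meant in the sense of ergodic theory.

**Theorem 3.** *Let $X$ be a model. Write $X=S+Y$, where $S$ is the sum of the sinusoidal components at the atoms of $\mu$.*

*(a) $Y$ is weakly mixing and independent of $S$.*

*(b) $X$ is ergodic if and only if $\mu$ has no atoms.*

*(c) $X$ is mixing if and only if $r[t]\to0$ as $t\to\infty$.*

Our last result shows that (2) cannot be improved by more than its logarithmic factor, at any level of dependence. It also shows that the zero-mean assumption, which is made in [1] as well, cannot be dropped.

**Theorem 4.** *(a) Let $N\ge2$, and let $n\le M$ be a positive integer. There are two ergodic Gaussian models with $v=1$, $\rho_M\le n^{-1/2}$, and $d_M\ge n^{-1/2}/25$ such that every algorithm fails with probability at least $3/8$ for some assignment of $N$ independent observations to these models.*

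*(b) No test decides, with error probability tending to zero for every pair, whether two independent stationary ergodic Gaussian processes with unknown means have the same law.*

The mean is the only obstruction in part (b). For ergodic log-concave processes with unknown means, apply PTPC to the increments $X[t+1]-X[t]$. These form an ergodic model. They determine the centered process, because

$$X[t]-\mathbb EX[0]=\lim_n\frac1n\sum_{s=1}^n(X[t]-X[s]).$$

Theorem 2 then gives strongly consistent clustering by law up to additive constants.

All proofs are in the Appendix. We have not computed the constants in (1) and (2), and we do not know the optimal power of the logarithm in (2).

## IV. Examples

*Gaussian models in white noise:* In the setting of [1], the signals have unit power and PSDs $s^{(\ell)}\le B$, and the noise has variance $\sigma^2$. Then $v^2=1+\sigma^2$ and $\rho_M^2\le(B+\sigma^2)/M$.

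For $k\ge1$ we have $\theta_{2k+1}=\sqrt{(v^2+r[k])/\pi}$. Two ACFs therefore differ by at most $6v\,d_M\log M$ at each lag $k<M/8$. The $L^1$-distance between PSDs is at most the $\ell^2$-distance between ACFs. Hence (2) holds as soon as, for some integer $1\le T<M/8$,

$$\min_{k\neq\ell}\frac12\int|s^{(k)}-s^{(\ell)}|>C\sqrt{\frac{T(1+\sigma^2)(B+\sigma^2)}{M}}\,\log^3\frac{NM}\delta+\max_\ell\Big(\sum_{|t|>T}r^{(\ell)}[t]^2\Big)^{1/2}.$$

This has the form of the clustering condition in [1], with $T$ in the role of the window width. PTPC needs neither $T$ nor $L$, and the requirement $N\ll M^2$ of [1] disappears.

*Long memory and singular spectra:* If $\mu(I)=O(|I|^\alpha)$ uniformly over arcs $I$, then $\rho_M=O(M^{-\alpha/2})$. This covers PSDs with a power-law pole and Cantor-type spectra, and PTPC adapts to $\alpha$. A nonzero process with singular spectrum is determined by its remote past. Its $\alpha$-mixing coefficients do not tend to zero, so guarantees based on mixing rates do not apply to it.

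*Models with identical spectra:* Let $W$ be i.i.d. Laplace. The processes $W[t]+2W[t-1]$ and $2W[t]+W[t-1]$ have the same PSD and the same one-dimensional marginal, but different fourth-order cumulants. No distance between PSDs separates them, whereas PTPC does. The class also contains nonlinear models, such as centered stationary limits of Gibbs densities proportional to $\exp(-\sum_tV(x[t],\dots,x[t+k]))$ with $V$ convex.

## Appendix

Theorems 1 and 2 rest on the following self-normalized inequality, which we prove last.

**Theorem 5.** *Let $X$ be a model of power at most $1$, and let $0<\varepsilon\le1$ and $0<\delta\le1/2$. There are deterministic sequences $\beta_M$, depending only on $\varepsilon$, $\delta$, and the law of $X$, such that with probability at least $1-\delta$,*

$$|\hat\theta_M(X)-\beta_M|_M\le C_1\varepsilon\log\frac1{\varepsilon\delta}\quad\text{for all $M$ with }\min\{\eta_M(X),1\}\le\varepsilon.\tag{3}$$

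*This holds for any list of features.*

One cannot take $\beta_M=\theta(X)$. Let $X$ be constant in time, with a standard normal value. With probability of order $\varepsilon$, both $\eta_M$ and $\hat\theta_{M,1}$ are at most $\varepsilon$, while $\theta_1=\sqrt{2/\pi}$. Ergodic models can imitate this behavior for arbitrarily long. A small peak therefore does not certify that the time averages have converged. It certifies that they agree with those of other paths with a small peak, and this is what clustering needs.

*Preliminaries:* We use the following known facts, in which $p\ge2$.

- **(F1)** Linear images, weak limits, and independent sums of log-concave vectors are log-concave. A nonzero real zero-mean log-concave $V$ satisfies $\|V\|_p\le Cp\|V\|_2$ and has density at most $1/\|V\|_2$ [14], [15].
- **(F2)** A log-concave vector $\mathbf V$ has Poincaré constant at most $C\|\mathrm{Cov}(\mathbf V)\|$ [11, Thm. 1.1]. By [16], every Lipschitz function $g$ then satisfies $\|g(\mathbf V)-\mathbb Eg(\mathbf V)\|_p\le Cp\,\mathrm{Lip}(g)\|\mathrm{Cov}(\mathbf V)\|^{1/2}$.
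- **(F3)** A log-concave vector in $\mathbb R^k$ with identity covariance has density at most $C^k$. This is an equivalent form of the slicing theorem [12]; see [15].
- **(F4)** A stationary sequence $V_t$ satisfies $\|\sup_n\frac1n\sum_{t=1}^n|V_t|\|_p\le2\|V_1\|_p$ [17, Sec. 1.6].

We apply Markov's inequality in the form $\mathrm P[|V|>e\|V\|_p]\le e^{-p}$.

Write $X[t]=\int e(gt)\,\mathrm dZ(g)$ for the spectral representation, and put $X_J[t]:=\int_Je(gt)\,\mathrm dZ(g)$. By (F1), the real and imaginary parts of finitely many integrals $\int\psi\,\mathrm dZ$, $\psi\in L^2(\mu)$, are jointly log-concave with mean zero. In particular, filtering a model with a bounded, real, even frequency response gives a model.

**Lemma 1.** *Let $Y$ be a model, $M_0\ge4$ a power of two, $\rho_{M_0}(Y)\le\rho$, and $p\ge2$.*

*(i) The covariance matrix of $M_0$ consecutive samples has norm at most $14M_0\rho^2$.*

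*(ii) With probability at least $1-e^{-p}$, $|\hat\theta_M(Y)-\theta(Y)|_M\le Cp\rho$ for all $M\ge M_0$.*

*(iii) If $Y$ has power at most $1$, then $\|\sup_{M\ge M_0}\eta_M(Y)\|_p\le Cp\rho^{1-2/p}$.*

*Proof.* (i) We use Gallagher's large sieve argument. Let $Q(g)=\sum_{t=1}^{M_0}u_te(gt)$. On an arc $I$ of length $1/M_0$,

$$\sup_I|Q|^2\le M_0\int_I|Q|^2+2\int_I|QQ'|.$$

Sum over a partition of $\mathbb T$ into such arcs, and use $\int|Q'|^2\le(2\pi M_0)^2|\mathbf u|^2$. This gives $\mathbb E|\sum_tu_tY[t]|^2\le(1+4\pi)M_0\rho^2|\mathbf u|^2$.

(ii) Fix $j$ and put $U=\xi_j\star Y$. The frequency response of $\xi_j$ is bounded by $1$, so $\rho_{M_0}(U)\le\rho$. Let $V_l$ be the average of $h_j(U[t])-\theta_j(Y)$ over the $l$th block of $M_0/4$ samples. It is a $2M_0^{-1/2}$-Lipschitz function of that block. By (i) and (F2), $\|V_l\|_q\le Cq\rho$ for $q\ge2$.

For $M=nM_0$ we have $\hat\theta_{M,j}-\theta_j=\frac1n\sum_{l=n+1}^{2n}V_l$. Hence (F4) gives

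$$\Big\|\sup_{M\ge M_0}|\hat\theta_{M,j}-\theta_j|\Big\|_q\le Cq\rho .$$

Take $q=p+1+2\log j\le2p\log(ej)$, and apply Markov's inequality and a union bound over $j$.

(iii) Let $P(f)=M_0^{-1}\sum_{t=1}^{M_0}Y[t]e(-ft)$, and let $f_1,\dots,f_{8M_0}$ be equally spaced. Bernstein's inequality gives $\eta_{M_0}\le2\max_l|P(f_l)|$. By (i), $\|P(f_l)\|_2\le C\rho$, and by Parseval's identity, $\sum_l\|P(f_l)\|_2^2\le8$. Thus (F1) yields

$$\mathbb E\,\eta_{M_0}^p\le(Cp)^p\sum_l\|P(f_l)\|_2^p\le(Cp)^p\rho^{p-2}.$$

Finally, $\eta_{nM_0}$ is at most the average of the peaks of $n$ consecutive blocks of length $M_0$. Now apply (F4). ∎

**Lemma 2.** *Let $\boldsymbol\zeta\in\mathbb C^k$ have mean zero and be log-concave as a vector in $\mathbb R^{2k}$. Suppose that $\lambda>0$ and $\mathbb E|\sum_iu_i\zeta_i|^2\ge\lambda|\mathbf u|^2$ for all $\mathbf u\in\mathbb C^k$. Then $\mathrm P[\max_i|\zeta_i|\le t]\le(Ct/\sqrt\lambda)^k$ for all $t>0$.*

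*Proof.* The real covariance form $q(\mathbf u)=\mathbb E(\mathrm{Re}\sum_i\bar u_i\zeta_i)^2$ satisfies $q(\mathbf u)+q(\mathrm i\mathbf u)\ge\lambda|\mathbf u|^2$. Let $\mathcal E$ be the real span of its eigenvectors with eigenvalues below $\lambda/2$. Then $\mathcal E\cap\mathrm i\mathcal E=\{0\}$, so $\dim\mathcal E\le k$.

Project $\boldsymbol\zeta$ onto $k$ orthonormal eigenvectors with eigenvalues at least $\lambda/2$. By (F3), the projection has density at most $(C/\sqrt\lambda)^k$. On the event in question it lies in a ball of radius $t\sqrt k$, whose volume is at most $(Ct)^k$. ∎

*Proof of Theorem 1:* Set $C_\star=24C_1$. Dividing the data by $v$ and replacing $h_j$ by $h_j(v\,\cdot)/v$, we may assume $v=1$. Almost surely $\hat v\ge\hat\eta>0$.

(a) For each integer $s\ge0$, apply Theorem 5 to every $X_i$ with $\varepsilon_s=2^{-s}$ and $\delta_s=\delta\varepsilon_s/(4N)$. The failure probabilities sum to at most $\delta/2$. Suppose that no failure occurs.

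Given $M$, choose $s$ with $\varepsilon_s/2<\min\{\hat\eta,1\}\le\varepsilon_s$. Two observations with the same law have the same center in (3), so

$$\hat d_M(x_i,x_{i'})\le4C_1\hat\eta\,\log\frac{4N}{\delta\varepsilon_s^2}.\tag{4}$$

Some observation has unit power, and $\hat v$ is at least the modulus of its first sample. By (F1), with probability at least $1-\delta/2$ we have $\hat v\ge\delta/4$ for all $M$. In that case

$$1/\varepsilon_s\le\max\{1,1/\hat\eta\}\le4\hat v/(\delta\hat\eta).$$

With $R:=N\hat v/(\delta\hat\eta)\ge4$, the argument of the logarithm in (4) is then at most $64R^3\le R^6$. So the right-hand side of (4) is at most $\tau$.

(b) Let $p=\log(3N/(\delta\rho))\ge2$, so that $\rho^{-2/p}\le e^2$. By Lemma 1, (F1), and (F4), with probability at least $1-3Ne^{-p}\ge1-\delta$,

$$\max_i|\hat\theta_M(x_i)-\theta(X_i)|_M\le C_2p\rho,\qquad\hat\eta\le C_2p\rho,\qquad\hat v\le C_2p .$$

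The function $u\mapsto u\log(eA/u)$ increases on $(0,A]$. Taking $A=NC_2p/\delta$ gives

$$\tau\le C_\star C_2p\rho\log\frac{eN}{\delta\rho}\le C_\star C_2p^2\rho .$$

Observations with different laws satisfy $\hat d_M\ge d_M-2C_2p\rho$. This exceeds $\tau$ under (2), so they are not joined. Together with (a), this proves the claim. ∎

*Proof of Theorem 2:* Normalize as above. By Theorem 3(b), $\rho_M(X^{(\ell)})\to0$ for every $\ell$. Lemma 1(iii) with $p=4$ then gives $\hat\eta\to0$ almost surely. By (F4), $\hat v$ increases to a finite positive limit. Hence $\tau\sim24C_1\hat\eta\log(1/\hat\eta)\to0$.

Since $\sum_s\delta_s<\infty$, almost surely only finitely many of the failures in the preceding proof occur. The index $s$ used at length $M$ tends to infinity, so (4) holds for all large $M$. Its right-hand side is asymptotic to $8C_1\hat\eta\log(1/\hat\eta)$. It is therefore eventually below $\tau$, and below any fixed positive multiple of $\sqrt{\hat\eta}$.

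If $X_i$ and $X_{i'}$ have different laws, then $\theta_j(X_i)\ne\theta_j(X_{i'})$ for some $j$. Birkhoff's theorem gives $\liminf_M\hat d_M(x_i,x_{i'})>0$, while both thresholds tend to zero. ∎

*Proof of Theorem 3:* (a) The process $Y$ is a model with $\rho_M(Y)\to0$. Let $U$ be the output of a finite real filter applied to $Y$, and let $h\in\{\cos,\sin\}$. The variables $h(U[0])$ span a dense subspace of the square-integrable functions of $Y$. By Lemma 1(i) and (F2), for every $f$,

$$\frac1M\sum_{t=1}^Me(-ft)\big(h(U[t])-\mathbb Eh(U[0])\big)\to0\quad\text{in }L^2 .$$

By von Neumann's ergodic theorem, every centered square-integrable function of $Y$ is thus orthogonal to every eigenfunction of the shift on the path space of $X$. In particular, $Y$ is weakly mixing.

The shift multiplies $Z(\{f\})$ by $e(f)$. A bounded continuous function of finitely many $Z(\{f\})$ therefore has a precompact orbit in $L^2$, and so lies in the closed span of the eigenfunctions. Such functions are dense among the square-integrable functions of $S$. Independence follows.

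(b) If $\mu$ has no atoms, then $X=Y$ is ergodic by (a). Conversely, let $X$ be ergodic and $\mu(\{f\})>0$. The variable $|Z(\{f\})|$ is shift-invariant, so it equals the constant $\mu(\{f\})^{1/2}$. The support of the log-concave variable $Z(\{f\})$ is then a convex subset of a circle, that is, a single nonzero point. This contradicts $\mathbb EZ(\{f\})=0$.

(c) Mixing implies $r[t]\to0$. Conversely, let $r[t]\to0$ and suppose that $X$ is not mixing. By density there are a finite filter output $U$ of $X$, a function $h\in\{\cos,\sin\}$, a variable $V\in L^2$, and times $t_1<t_2<\cdots$ with $\inf_l\mathrm{Cov}(h(U[t_l]),V)>0$.

The ACF of $U$ tends to zero. So the covariance matrix of $(U[t_l])_{l\le n}$ has absolute row sums that are uniformly $o(n)$. By (F2), the variance of $\frac1n\sum_{l\le n}h(U[t_l])$ tends to zero, which is a contradiction. ∎

*Proof of Theorem 4:* (a) Let $V$ and $W$ be independent Gaussian models of power $1/2$, with $W$ white. Let the ACF of $V$ equal $\alpha^{|k|}/2$ at lag $kn$ and vanish elsewhere, where $0<\alpha<1$. Put

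$$u=\frac1{4\sqrt n},\qquad X=V+W,\qquad X'=\sqrt{1-u}\,V+W .$$

Both PSDs are $1/n$-periodic, so $\rho_M^2\le1/n$. The first feature gives

$$d_M\ge\sqrt{2/\pi}\,\big(1-\sqrt{1-u/2}\big)\ge n^{-1/2}/25.$$

As $\alpha\to1$, the laws of $M$ samples converge in total variation, because their covariance matrices have nonsingular limits. In the limit, $V$ repeats $n$ independent values periodically. By data processing, the Kullback–Leibler divergence between the limit laws is at most $\frac n2(-u-\log(1-u))\le1/32$. By Pinsker's inequality their total variation distance is at most $1/8$. It is thus at most $1/4$ for $\alpha$ close to $1$.

Draw $N-1$ observations from $X$, and the last from either $X$ or $X'$. The two correct partitions differ, so the two error probabilities sum to at least $3/4$.

(b) We use a diagonal construction, as in [6]. Suppose that a consistent test exists. Let $W$ be unit white Gaussian noise, and put $Y_k=W+\sum_{l\le k}a_lV_l$. The $V_l$ are independent unit-power Gaussian AR(1) processes, independent of $W$. We choose their coefficients $\alpha_l\in(0,1)$ and the weights $a_l>0$ inductively.

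Given $Y_{k-1}$ and $a_k$, take two independent copies of $Y_{k-1}+a_k\xi$, where $\xi$ is an independent standard normal variable, constant in time. Conditionally on the two values of $\xi$, the copies are ergodic with different means. By dominated convergence, at some length $M_k>M_{k-1}$ the test answers "different" with probability above $3/4$.

A nonsingular Gaussian law depends continuously, in total variation, on its covariance. So the same bound holds for two copies of $Y_k$ if $\alpha_k$ is close to $1$. It persists when the later terms are added, provided that $\sum_{l>k}a_l^2\le b_k$ for some $b_k>0$. Choose $a_l^2\le2^{-l}\min_{k<l}b_k$.

The limit process is Gaussian and has a PSD, so it is ergodic. At every length $M_k$, the test declares two independent copies of it different with probability above $3/4$. This contradicts consistency. ∎

*Proof of Theorem 5:* The argument is a dichotomy. If the spectrum has many narrow bands of large mass, a small peak is very unlikely. If it has few, we filter them out. This barely changes a path with a small peak, and it leaves a model to which Lemma 1 applies.

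Separating a few large Fourier modes from a flat remainder is a familiar device in additive combinatorics [18]. Grouping averaging lengths by means of the spectral measure is familiar from ergodic theory [19].

For $\varepsilon=1$, take $\beta_M=\theta(X)$ and use Lemma 1(ii) with $M_0=4$. Now let $\varepsilon<1$, and put

$$\Lambda=\log\frac1{\varepsilon\delta},\qquad\gamma=(\varepsilon\delta)^4\le\frac1{16},\qquad\lambda=C_0\varepsilon^2,$$

where $C_0\ge1$ will be taken large.

**Step 1: Grouping the lengths.** Using quantiles of $\mu$, choose a symmetric set $\mathcal Q\subset\mathbb T$ of at most $C\varepsilon^{-2}$ points, containing $0$ and $1/2$, such that every arc avoiding $\mathcal Q$ has mass at most $\varepsilon^2$.

Next choose a set $\mathcal D\subset[0,1/2]$ of at most $C\gamma^{-2}$ points. It contains all distances between points of $\mathcal Q$, including $0$ and $1/2$. It also contains enough quantiles of $\mathrm{dist}(\cdot,\mathcal Q)$ under $\mu$ that

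$$\mu\{g:a<\mathrm{dist}(g,\mathcal Q)<b\}\le\gamma^2\quad\text{for consecutive }a<b\text{ in }\mathcal D.\tag{5}$$

For each such pair, call the set $\{M:a/\gamma\le1/M\le\gamma b\}$ a *long epoch* if it is nonempty. It may be infinite. For each remaining $M$, the number $1/M$ is within a factor $1/\gamma$ of a nonzero element of $\mathcal D$. Call each such singleton a *short epoch*.

The epochs partition the lengths, and their number is $K\le C\gamma^{-2}\log(1/\gamma)$. Put $p=\lceil\log(3K/\delta)\rceil$, so that $2\le p\le C\Lambda$. None of these choices depends on $C_0$.

For each epoch $\mathcal I$ we construct a model $Y$, obtained from $X$ by a deterministic filter, with two properties.

- **(A)** $\rho_M(Y)\le C\varepsilon$ for all $M\in\mathcal I$.
- **(B)** Outside an event of probability at most $2e^{-p}$, every $M\in\mathcal I$ with $\eta_M(X)\le\varepsilon$ satisfies $\frac1M\sum_{t=m+1}^{3m}|X[t]-Y[t]|\le C\varepsilon\Lambda$.

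These imply the theorem with $\beta_M=\theta(Y)$ for $M\in\mathcal I$. Indeed, for $j\le m$,

$$|\hat\theta_{M,j}(X)-\hat\theta_{M,j}(Y)|\le\frac1m\sum_{t=m+1}^{3m}|X[t]-Y[t]|.$$

By (A) and Lemma 1(ii) with $M_0=\min\mathcal I$, we also have $|\hat\theta_M(Y)-\theta(Y)|_M\le C\varepsilon\Lambda$ throughout $\mathcal I$, except with probability $e^{-p}$. The total failure probability is at most $3Ke^{-p}\le\delta$.

**Step 2: Tapered Fourier coefficients.** Let $F_n(g)=\big(\frac{\sin\pi ng}{n\sin\pi g}\big)^2$. This is a trigonometric polynomial of degree $n-1$ with values in $[0,1]$. It satisfies

$$\int F_n=\frac1n,\qquad F_n(g)\le\frac1{(2n|g|)^2},\qquad F_n(g)\ge0.8\ \text{ for }|g|\le\frac1{4n}.\tag{6}$$

The taper $w[t]=\frac1m(1-|t-m|/m)_+$ is supported in $[1,M]$. Its transform is $H(g)=\sum_tw[t]e(gt)=e(mg)F_m(g)$, and $|H(g)-1|\le2\pi m|g|$. Define

$$\zeta_M(f):=\sum_tw[t]X[t]e(-ft)=\int H(g-f)\,\mathrm dZ(g).$$

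We also have $\zeta_M(f)=\int H(g)\sum_{t=1}^MX[t]e(-(f+g)t)\,\mathrm dg$. Since $\int|H|=1/m$,

$$|\zeta_M(f)|\le4\eta_M(X).\tag{7}$$

**Step 3: A short epoch $\{M\}$.** Call $f$ *heavy* if $\mu(f\pm1/M)\ge\lambda$. Let $\mathcal S$ be a maximal set of heavy frequencies with pairwise distances at least $16/M$.

*Case $|\mathcal S|\ge p$.* Choose distinct $f_1,\dots,f_p\in\mathcal S$. For any points $g_i\in f_i\pm1/M$, consider the matrix $(H(g_i-f_j))_{i,j}$. By (6), its diagonal entries have modulus at least $0.8$. Its off-diagonal absolute row and column sums are at most $2\sum_{n\ge1}4/(15n)^2<0.06$. Its least singular value therefore exceeds $1/\sqrt2$. The arcs $f_i\pm1/M$ are disjoint, so

$$\mathbb E\Big|\sum_ju_j\zeta_M(f_j)\Big|^2\ge\lambda\sum_i\min_{g\in f_i\pm1/M}\Big|\sum_ju_jH(g-f_j)\Big|^2\ge\frac\lambda2|\mathbf u|^2 .$$

By (7) and Lemma 2, $\mathrm P[\eta_M(X)\le\varepsilon]\le(C/\sqrt{C_0})^p\le e^{-p}$ for large $C_0$. Thus $Y=0$ satisfies (A) and (B).

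*Case $|\mathcal S|<p$.* Let $k=\lceil\log(1/\varepsilon)\rceil+1\le C\Lambda$. We construct an even trigonometric polynomial $\Phi$ of degree at most $m$ with

$$0\le\Phi\le1,\qquad\int\Phi\le\frac{56pk}m,\qquad1-\Phi\le\varepsilon\ \text{ within distance }5/m\text{ of }\mathcal S.\tag{8}$$

If $m<k$, take $\Phi=1$. Otherwise put $n=\lfloor m/k\rfloor\ge m/(2k)$ and $\kappa=F_n^k/\int F_n^k$. By (6),

$$\int F_n^k\ge\frac{2^{-k}}{2n},\qquad\int_{|g|>2/n}F_n^k\le\frac4n16^{-k}.$$

So $\kappa$ has mass at most $8^{1-k}\le\varepsilon$ outside $|g|\le2/n$. Let $\Omega$ be the set of points within $7/n$ of $\mathcal S\cup(-\mathcal S)$. It has measure at most $28p/n$, and the convolution $\Phi=\mathbf 1_\Omega*\kappa$ satisfies (8).

Let $Y$ be $X$ filtered with frequency response $1-\Phi$. If $f$ is not heavy, the spectral mass of $Y$ in $f\pm1/M$ is at most $\lambda$. If $f$ is heavy, maximality of $\mathcal S$ places this arc within $17/M\le5/m$ of $\mathcal S$, and the mass is at most $\varepsilon^2$. This proves (A).

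The difference $X-Y$ is $X$ filtered by $\Phi$. For $m<t\le3m$ it involves only $X[1],\dots,X[M]$. Parseval's identity therefore gives

$$\sum_{t=m+1}^{3m}|X[t]-Y[t]|^2\le M^2\eta_M(X)^2\int\Phi^2\le224\,pkM\,\eta_M(X)^2 .$$

Since $\sqrt{pk}\le C\Lambda$, property (B) follows from the Cauchy–Schwarz inequality.

**Step 4: A long epoch $\mathcal I$.** Let $a<b$ be its pair in $\mathcal D$, so that $a\le\gamma^2b$. Two points of $\mathcal Q$ are at distance at most $a$ or at least $b$. Since $2a<b$, being within distance $a$ is an equivalence relation on $\mathcal Q$.

For each class $c$ choose a representative $f_c$, and let $J_c$ be the closed $a$-neighborhood of $c$. This is an arc, possibly a single point, contained in $f_c\pm2a$. Distinct arcs $J_c$ are more than $b/2$ apart. Let $\Gamma$ be the set in (5), and put $Z_c=Z(J_c)$.

We first show that, throughout the epoch, $X_{J_c}$ behaves like a sinusoid whose amplitude $Z_c$ is visible in the periodogram. Define

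$$E:=\sum_c\sup_{M\in\mathcal I}\Big(|\zeta_M(f_c)-Z_c|+\frac1M\sum_{t=1}^M\big|X_{J_c}[t]-Z_ce(f_ct)\big|\Big).$$

We have

$$\begin{aligned}\zeta_M(f_c)-Z_c={}&\int_{J_c}(H(g-f_c)-1)\,\mathrm dZ(g)+\int_{\mathbb T\setminus(J_c\cup\Gamma)}H(g-f_c)\,\mathrm dZ(g)\\&+\sum_tw[t]X_\Gamma[t]e(-f_ct).\end{aligned}$$

The first term has $L^2$-norm at most $\pi Ma$. In the second term $|g-f_c|\ge b/2$, so its $L^2$-norm is at most $16/(Mb)^2$ by (6). Also,

$$\|X_{J_c}[t]-Z_ce(f_ct)\|_2\le4\pi Ma\qquad\text{for }1\le t\le M.$$

On $\mathcal I$ we have $Ma\le\gamma$ and $1/(Mb)\le\gamma$. As $M$ runs through powers of two, each of these three bounds sums over $\mathcal I$ to at most $C\gamma$. By (F1), the corresponding suprema have $L^p$-norm at most $Cp\gamma$.

The third term has modulus at most $\frac4M\sum_{t=1}^M|X_\Gamma[t]|$. By (F4), (F1), and (5), its supremum over $M$ also has $L^p$-norm at most $Cp\gamma$. Summing over the classes gives

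$$\|E\|_p\le Cp\gamma\varepsilon^{-2}\le C\varepsilon\cdot\varepsilon\delta\Lambda\le C\varepsilon .$$

Hence $E\le C_3\varepsilon$ except with probability $e^{-p}$, where $C_3$ does not depend on $C_0$. On this event, (7) shows that

$$\eta_M(X)\le\varepsilon\text{ for some }M\in\mathcal I\quad\Longrightarrow\quad\max_c|Z_c|\le(4+C_3)\varepsilon.\tag{9}$$

The right-hand side does not involve $M$, so no union bound over the epoch is needed.

Call a class *heavy* if $\mu(J_c)\ge\lambda$. Suppose first that there are at least $p$ heavy classes. Their amplitudes $Z_c$ are orthogonal, with variances at least $\lambda$. By Lemma 2, the right-hand side of (9) has probability at most $e^{-p}$ for large $C_0$. Thus $Y=0$ satisfies (A) and (B).

Otherwise let $Y=X-\sum_{c\text{ heavy}}X_{J_c}$. The removed frequency set is symmetric, so $Y$ is a model. An arc of length $1/M\le\gamma b$ meets at most one $J_c$, and the rest of it consists of at most two arcs avoiding $\mathcal Q$. Hence $\rho_M(Y)^2\le\lambda+2\varepsilon^2$, which is (A).

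If $E\le C_3\varepsilon$ and $\eta_M(X)\le\varepsilon$ with $M\in\mathcal I$, then (9) gives

$$\frac1M\sum_{t=1}^M|X[t]-Y[t]|\le\sum_{c\text{ heavy}}|Z_c|+E\le Cp\varepsilon\le C\varepsilon\Lambda .$$

This is (B), and the proof is complete. ∎

*Remark (avoiding the KLS inequality):* We applied (F2) only to averages $\frac1n\sum_{t\le n}g_t(U_t)$. After scaling, the $g_t$ are 1-Lipschitz, $\mathrm{Var}\,U_t\le1$, and $\|\mathrm{Cov}(\mathbf U)\|\le n\rho^2$ with $0<\rho\le1$.

Following Maurey's empirical method, write such an average as the expectation of the average over $q=\lceil\rho^{-4}\rceil$ independent uniform indices $t_l$. Let $\mathrm{Cov}(\mathbf U)$ be the Gram matrix of vectors $\mathbf u_t$. The subsample has covariance norm $\|\sum_l\mathbf u_{t_l}\mathbf u_{t_l}^T\|$. Bounding the fluctuation of this sum in the Frobenius norm shows that the expected norm is at most $q\rho^2+\sqrt q\le2q\rho^2$.

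By [13, Thm. 1.2], (F2) holds in dimension $q$ with an extra factor $\sqrt{\log(eq)}$. Minkowski's inequality then bounds the centered $L^p$-norm of the full average by $Cp\rho\sqrt{\log(e/\rho)}$, independently of $n$. All our results therefore follow without [11] if the powers of the logarithms in (1)–(3), and in the condition of Section IV, are raised by $1/2$.

## References

[1] M. Tschannen and H. Bölcskei, "Nonparametric nearest neighbor random process clustering," in *Proc. IEEE ISIT*, 2015, arXiv:1504.05059.

[2] M. Tschannen and H. Bölcskei, "Robust nonparametric nearest neighbor random process clustering," *IEEE Trans. Signal Process.*, vol. 65, 2017, arXiv:1612.01103.

[3] D. Ryabko, "Clustering processes," in *Proc. ICML*, 2010, arXiv:1005.0826.

[4] A. Khaleghi, D. Ryabko, J. Mary, and P. Preux, "Consistent algorithms for clustering time series," *J. Mach. Learn. Res.*, vol. 17, 2016.

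[5] Q. Peng, N. Rao, and R. Zhao, "Covariance-based dissimilarity measures applied to clustering wide-sense stationary ergodic processes," arXiv:1801.09049, 2018.

[6] D. Ryabko, "Discrimination between B-processes is impossible," *J. Theoret. Probab.*, vol. 23, 2010.

[7] D. Ryabko and J. Mary, "Reducing statistical time-series problems to binary classification," arXiv:1210.6001, 2012.

[8] I. Nadin, T. Krivobokova, and F. Enikeeva, "Nonparametric two sample test of spectral densities," arXiv:2602.10774, 2026.

[9] T. Kutta and X. Shao, "Anytime-valid inference for time series via self-normalization," arXiv:2611.26536, 2026.

[10] G. Maruyama, "The harmonic analysis of stationary stochastic processes," *Mem. Fac. Sci. Kyushu Univ. Ser. A*, vol. 4, 1949.

[11] P. Bizeul, B. Klartag, and J. Lehec, "Presenting a proof of the Kannan–Lovász–Simonovits conjecture," arXiv:2610.05474, 2026.

[12] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," arXiv:2412.15044, 2024.

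[13] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica*, 2023, arXiv:2303.14938.

[14] C. Borell, "Convex measures on locally convex spaces," *Ark. Mat.*, vol. 12, 1974.

[15] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*. AMS, 2014.

[16] M. Gromov and V. D. Milman, "A topological application of the isoperimetric inequality," *Amer. J. Math.*, vol. 105, 1983.

[17] U. Krengel, *Ergodic Theorems*. de Gruyter, 1985.

[18] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge Univ. Press, 2006.

[19] M. Talagrand, "Applying a theorem of Fernique," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 32, 1996.
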